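# Minor-Universal Planar Graphs of Subquadratic Size, and the Cost of Learning Minor Closed Classes with Membership Queries Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper asks how large the queries must be when a minor closed class of graphs is learned from membership queries alone, given a bound $n$ on the number of vertices of its obstructions. For the graphs embeddable in any fixed surface, the least total size is shown to be $n^{\alpha+o(1)}$. Here $\alpha$ is the exponent of the smallest universal binary trees, and $1.72<\alpha\le 1.894$. In particular, some planar graph with $O(n^{1.895})$ vertices has every $n$-vertex planar graph as a minor, where the best previous bound was $O(n^2)$. A single universal graph of subquadratic size exists for the sphere, the projective plane and the torus, and for no other surface. It is also shown that no fixed polynomial bounds the learning cost of all minor closed classes.

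## 1 Introduction

This paper studies the price of doing without equivalence queries when learning a class of graphs closed under taking minors. Shawe-Taylor, Domingo, Bodlaender and Abello [17] showed that the obstruction set of any such class can be learned in polynomial time from membership and equivalence queries. They remarked that both kinds of query appear to be needed. A negative result for equivalence queries alone was given in [7]. For membership queries alone, the usual obstacle is that the Learner must confirm a very large number of positive examples [2].

Graph minors offer a way round this obstacle, since one positive answer on a large graph confirms all of its minors. Suppose the Learner is given a bound $n$ on the number of vertices of the obstructions. It then has to find members of the class which between them contain, as minors, all members with at most $n$ vertices. The least total size of such graphs turns out to be the cost of learning, up to a constant factor.

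For planar graphs this is a known problem. Robertson, Seymour and Thomas [14] proved in 1994 that the $2n\times 2n$ grid contains every $n$-vertex planar graph as a minor, and no grid of subquadratic size will do [3]. Gavoille and Hilaire [8] extended the quadratic upper bound to every surface. They left open whether it is tight, even in the plane. Subquadratic bounds were known for trees [4, 9], where the optimal exponent $\alpha$ satisfies $1.72<\alpha\le1.894$.

We settle the question of tightness for every fixed surface. For the sphere, the projective plane and the torus, the smallest universal graph embeddable in the surface has $n^{\alpha+o(1)}$ vertices. Planar graphs therefore have exactly the same exponent as binary trees. For every other surface a single graph needs $\Theta(n^2)$ vertices, but a bounded number of graphs again achieves $n^{\alpha+o(1)}$. Hence $n^{\alpha+o(1)}$ is the cost of learning on every surface. We do not determine the numerical value of $\alpha$.

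We also show that for every $c$ there is a fixed class of bounded treewidth whose learning cost is $\Omega(n^c)$. This confirms the remark in [17] in a strong form: no polynomial works for all classes, even with a constant factor depending arbitrarily on the obstruction set.

Section 2 collects the definitions and results that we use. Section 3 states and proves the main results, and Section 4 lists some remaining questions.

## 2 Definitions and Known Results

We write $|G|$ for the number of vertices of $G$. A *model* of a minor assigns disjoint connected *branch sets* to its vertices and distinct edges to its edges. A minor closed class $\mathcal G$ is determined by its set $\mathrm{ob}(\mathcal G)$ of minimal excluded minors, which is finite [13]. Classes consist of simple graphs. Loops and parallel edges are allowed in intermediate drawings and are discarded at the end.

An *$n$-cover* of $\mathcal G$ is a finite subset of $\mathcal G$ such that every member of $\mathcal G$ with at most $n$ vertices is a minor of a graph in the subset. We use two measures.

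- ◇ $\mathrm{cov}(\mathcal G,n)$ is the least total number of vertices of an $n$-cover.
- ◇ $\mathrm{univ}(\mathcal G,n)$ is the least number of vertices of an $n$-cover consisting of one graph.

A *closed surface* is compact, connected and without boundary. We write $\mathcal G_\Sigma$ for the class of graphs embeddable in the closed surface $\Sigma$. Drawings have no crossings, and all drawings and curves are piecewise linear. A *hole* is a removed open disc. Implied constants may depend on $\Sigma$.

**Theorem 1** [14, 8] *For every closed surface $\Sigma$, $\mathrm{univ}(\mathcal G_\Sigma,n)=O(n^2)$.*

A *binary tree* is rooted, and each of its nodes has either no children or two unordered children. Every node counts as its own ancestor and descendant. A binary tree *embeds* in another if its nodes can be mapped injectively so as to preserve lowest common ancestors. We may always send leaves to leaves. Let $u(k)$ be the least number of leaves of a binary tree in which all binary trees with at most $k$ leaves embed, and put
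$$\alpha=\liminf_{k\to\infty}\frac{\log u(k)}{\log k}.$$

**Theorem 2** [9] *We have $u(k)=\Omega(k^{1.724})$ and $u(k)=O(k^{1.894})$.*

A *carving* of a graph is a tree with inner nodes of degree three whose leaves are the vertices of the graph. Each tree edge splits the vertices into two sets. The *width* is the largest total weight of the edges across such a split. In a *bond carving*, both sides of every split induce connected subgraphs.

**Theorem 3** [16] *A 2-connected graph with positive integer edge weights has a bond carving whose width is minimum among all its carvings.*

**Proposition 4** *The following facts are known.*

1. *A planar graph with $M$ vertices, maximum degree three and unit weights has a carving of width $O(\sqrt M)$. This follows by repeated use of the separator theorem [11].*
2. *A triangulation with $M$ vertices of a closed surface other than the sphere has a non-contractible cycle of length $O(\sqrt M)$ [1, 6].*
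3. *A 2-connected simple plane graph with $M$ vertices has a visibility representation in an $O(M)\times O(M)$ grid that respects its embedding. Vertices are disjoint horizontal segments, and edges are vertical segments that meet other segments only at their ends. Any given vertex of the outer face can be made the unique lowest segment [15, 18].*

Finally we fix the learning protocol. A *Learner* is a deterministic algorithm that receives an integer $n$ and may ask whether graphs of its choice belong to the target class $\mathcal G$. It must return $\mathrm{ob}(\mathcal G)$ whenever $\mathcal G$ is minor closed and all its obstructions have at most $n$ vertices. Its *cost* is the total number of vertices in its queries. Computation between queries is not charged.

## 3 Learning with membership queries alone

The main result is the following.

**Theorem 5** *Let $\Sigma$ be a fixed closed surface.*

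1. *For every $a>\alpha$, the class $\mathcal G_\Sigma$ has an $n$-cover consisting of $O(1)$ graphs with $O(n^a)$ vertices each. If $\Sigma$ is the sphere, the projective plane or the torus, one graph suffices.*
2. *$\mathrm{cov}(\mathcal G_\Sigma,n)\ge n^{\alpha-o(1)}$.*
3. *If $\Sigma$ is not one of these three surfaces, then $\mathrm{univ}(\mathcal G_\Sigma,n)=\Theta(n^2)$.*

Other classes can have arbitrarily large exponents.

**Theorem 6** *For every $c$ there is a minor closed class $\mathcal G$ of bounded treewidth with $\mathrm{cov}(\mathcal G,n)=\Omega(n^c)$.*

The next proposition, a variant of the teaching set argument [10], turns both theorems into statements about learning.

**Proposition 7** *Let $n$ bound the number of vertices of the obstructions of the target $\mathcal G$. Every Learner has cost at least $\mathrm{cov}(\mathcal G,n)$. There is a single Learner whose cost on every target is at most $3\,\mathrm{cov}(\mathcal G,n)+O_{\mathcal G}(1)$.*

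**Proof:** Suppose that some $H\in\mathcal G$ with $|H|\le n$ is not a minor of any positively answered query. The $H$-minor-free members of $\mathcal G$ then form a different admissible target that gives the same answers. Hence the positive queries must form an $n$-cover.

For the upper bound we use the following algorithm. Least covers are found by exhaustive search.

```
Obstruct := {};  Spent := 0;
For each graph G, ordered by vertices and then by edges, Do Begin
  If G is a negative example with no minor in Obstruct
    Then add G to Obstruct;
  Spent := Spent + |G|;
  Cover := a least n-cover of the class defined by Obstruct;
  If Obstruct is untested And Cover has at most Spent vertices Then
    /* test Obstruct */
    If all graphs of Cover are positive Then Return Obstruct;
End;
```

The set `Obstruct` is always contained in $\mathrm{ob}(\mathcal G)$. If a test succeeds, the class it defines agrees with $\mathcal G$ on all graphs with at most $n$ vertices, so no obstruction is missing. The cost incurred before the last obstruction is found is bounded in terms of $\mathcal G$. After that, the loop ends with one successful test as soon as `Spent` reaches $\mathrm{cov}(\mathcal G,n)$. At that point `Spent` is at most $2\,\mathrm{cov}(\mathcal G,n)+O_{\mathcal G}(1)$. ∎

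**Corollary 8** *For every fixed closed surface $\Sigma$, the optimal cost of learning $\mathcal G_\Sigma$ is $n^{\alpha+o(1)}$. For no constant $c$ is there a Learner of cost $O_{\mathcal G}(n^c)$ on every minor closed class $\mathcal G$.*

The rest of this section proves Theorems 5 and 6.

### 3.1 Covers of subquadratic size

The construction is a tree of thin tubes, shaped like a universal binary tree and repeated recursively.

Let $S$ be a compact surface and $P$ a finite set of boundary points, called *ports*. An *$(S,P)$-graph* is a graph drawn in $S$ that meets $\partial S$ exactly in $P$, with every port a vertex. Its other vertices are *inner*, and its *size* is the number of edges and inner vertices together. A minor is *rooted* if each port lies in its own branch set. An $(S,P)$-graph is *$m$-universal* if it has every $(S,P)$-graph of size at most $m$ as a rooted minor.

We shall repeatedly *glue* universal graphs, much as in [8]. Cut a surface along disjoint curves and mark finitely many points on each curve. These points serve as ports of the pieces. Let $H$ be the union of a universal graph for each piece.

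Suppose that a graph $G$ crosses each curve no more often than the curve has marked points. A homeomorphism supported near the curves moves the crossings to marked points. If the part of $G$ in each piece has the permitted size, the rooted models of these parts combine into a model of $G$ in $H$. This model is rooted at any original ports.

**Lemma 9** *If $S$ is a sphere with one, two or three holes, then $(S,P)$ has an $m$-universal graph with $O((m+|P|)^2)$ vertices.*

**Proof:** First let $S$ be a disc, with ports $p_1,\dots,p_b$ in order. Given $G$, subdivide edges to make it simple. Add a vertex $\omega$ outside the disc, adjacent to all ports, and extend the result to a triangulation of the sphere. Choose the outer face to be incident with $\omega$, in the angle between $\omega p_b$ and $\omega p_1$.

Take a visibility representation with $\omega$ lowest, and delete the segment of $\omega$. This gives a model of $G$ in a grid of side $O(m+b)$. The branch sets of the ports reach the bottom row in columns $x_1<\dots<x_b$. Add $b$ further rows below. Extend the $i$th branch set down to the $i$th new row, left to column $i$, and down to the bottom. These paths are disjoint. So a fixed grid, with $p_i$ joined to the bottom of column $i$, is $m$-universal.

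If there are more holes, fix an arc joining two boundary components, with ends outside $P$, and mark $m$ points on it. Given $G$, a shortest route through the faces gives a simple arc with the same ends that crosses each edge at most once. A homeomorphism fixing $\partial S$ carries this arc to the fixed one. Cutting along it leaves one hole fewer and a graph of size at most $2m$. The result follows by induction and gluing. ∎

Now let $S$ be a sphere with $h\ge1$ holes, regarded as a disc with $h-1$ *inner holes*.

**Lemma 10** *There is an absolute constant $c_1$ with the following property. Every $(S,P)$-graph $G$ of size at most $M$, where $M\ge h$, is a rooted minor of an $(S,P)$-graph $G'$ such that:*

1. *$G'$ has at most $c_1M$ inner vertices, each of degree at most three. Each port is isolated or has a single edge, leading to an inner vertex.*
2. *There is a binary tree $\tau$ whose leaves are the inner vertices and inner holes, and there are discs $D_x$, $x\in\tau$, nested as in $\tau$. The disc $D_x$ contains exactly the leaves below $x$.*
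3. *The curve $\partial D_x$ crosses only edges with exactly one end in $D_x$, once each. At most $c_1\sqrt M$ of these edges are not incident with ports.*

**Proof:** Replace each non-isolated port by an inner vertex joined to that port, and subdivide edges to make the graph simple. Shrink every hole, including the outer one, to a vertex. Extend to a triangulation of the sphere with at least four vertices. Then replace every inner vertex by a small cycle whose vertices have degree three. The resulting graph $\Gamma$ is 2-connected and has $O(M)$ vertices. Obtain $G'$ by deleting the added edges at hole vertices and restoring the holes. Then $G$ is a rooted minor of $G'$, and (1) holds.

Give weight 1 to the edges of $\Gamma$ at hole vertices. Give all other edges a common weight larger than the number of the former. Apply Proposition 4(1) to $\Gamma$ without its hole vertices, and insert these vertices anywhere in the carving. By Theorem 3, $\Gamma$ has a bond carving in which each split is crossed by $O(\sqrt M)$ edges not incident with hole vertices.

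Root this carving at the outer hole and delete that leaf, obtaining $\tau$. Let $X$ be the set of leaves below $x$. Both $\Gamma[X]$ and $\Gamma-X$ are connected. Let $D_x$ be a thin neighbourhood of $\Gamma[X]$, together with all complementary regions except the one containing $\Gamma-X$. This is a disc satisfying (3). The discs are nested as required if the neighbourhoods get thicker towards the root. ∎

The region outside the root disc, and the part of $S$ in the disc of an inner hole, are collars that merely lengthen edges. We absorb them into the adjacent regions.

Put $\gamma=0.71$ and $b(m)=\lceil m^\gamma\rceil$. We use the inequalities
$$\gamma^2>\tfrac12,\qquad 1+\gamma<1.72<\alpha,\qquad 16^{-(1-\gamma)}<\tfrac12 .$$
Let $m$ be large and put $q=b(m)$. Assume that $M\le m$ and $|P|\le q$, and take $G'$ and $\tau$ from Lemma 10. Every $\partial D_x$ is crossed at most $c_1\sqrt m+|P|\le 2q$ times.

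Give each inner vertex weight 4, plus $m^{1-\gamma}$ for each port adjacent to it. Give holes weight 0. Let $w(x)$ be the total weight in $D_x$. Every leaf of $\tau$ has weight less than $q$.

A *plan* is a system of disjoint simple closed curves cutting $S$ into cells of two kinds.

- ◇ A *plain cell* is a sphere with at most three holes.
- ◇ A *slot* is a disc with an integer *capacity* $c$, where $q\le c\le m/16$.

A graph *fits* the plan if, after a homeomorphism fixing $\partial S$, the following hold. It crosses each curve at most $2q$ times and has size at most $3q$ in each plain cell. In each slot of capacity $c$ it has size at most $c$, and it crosses the boundary of that slot at most $b(c)$ times.

Systems of curves that are nested in the same way, holes included, differ by such a homeomorphism. So it is enough to find suitably nested curves in the drawing of the graph.

The *graph of a plan* is obtained by marking $b(c)$ points on the boundary of each slot and $2q$ points on every other curve, and gluing. Each plain cell receives $O(q^2)$ vertices from Lemma 9. Each slot receives a $c$-universal graph. Every graph that fits the plan is a rooted minor of the graph of the plan.

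A disc $D_x$ that contains no hole and has $w(x)\le c$ fits a slot of capacity $c$. Indeed, its size is at most $w(x)$, and for large $m$ its boundary is crossed at most
$$c_1\sqrt m+\frac{c}{m^{1-\gamma}}\;\le\;\tfrac12 m^{\gamma^2}+c^\gamma\Big(\frac cm\Big)^{1-\gamma}\;\le\; c^\gamma$$
times. The region between an inner node's disc and the discs of its two children fits a plain cell, since it has no vertices and at most $6q$ boundary crossings.

For $\lambda=2^jq\le m/16$ we define a plan $A(\lambda)$ on an annulus. The plan $A(q)$ is a single plain cell. From the outside inwards, $A(2\lambda)$ consists of a copy of $A(\lambda)$, a plain cell with three holes, and a second copy of $A(\lambda)$. The third hole is filled by a slot of capacity $2\lambda$. This doubling pattern is the one used for trees in [9].

The plan $A(\lambda)$ has $O(\lambda/q)$ plain cells. It has $\lambda/c$ slots of capacity $c$ for each $c=2q,4q,\dots,\lambda$. For $a\ge1.72$ its capacities therefore satisfy
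$$\sum c^a\le \frac{\lambda^a}{1-2^{1-a}}\le 3\lambda^a. \tag{1}$$

A *segment* is an annulus between $\partial D_x$ and $\partial D_y$ that contains no hole, where $y$ is a descendant of $x$. Its weight is $w(x)-w(y)$. When $x=y$ we take a thin annulus along $\partial D_x$.

**Lemma 11** *A segment of weight less than $\lambda$ fits $A(\lambda)$.*

**Proof:** A segment of weight less than $q$ has size at most $3q$. This is because at most $2q$ of its edges have both ends on the boundary, and everything else is counted by its weight.

Now consider a segment of weight less than $2\lambda$. If its weight is less than $\lambda$, put it in the first copy of $A(\lambda)$. Fill the other cells with thin annuli, and place the slots where there is no part of the graph.

Otherwise let $x=x_0,\dots,x_r=y$ be the path in $\tau$. Choose the least $i$ with $w(x)-w(x_{i+1})\ge\lambda$. The segments from $x$ to $x_i$ and from $x_{i+1}$ to $y$ both have weight less than $\lambda$, and go into the two copies of $A(\lambda)$. The other child of $x_i$ has weight less than $2\lambda$ and goes into the slot. ∎

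**Proposition 12** *For every $a>\alpha$, a disc with $b(m)$ ports has an $m$-universal graph with $O(m^a)$ vertices.*

**Proof:** With $M=m$, the total weight is at most $W=c_2m$, where $c_2=4c_1+2$. By the definition of $\alpha$, we can fix an integer $s\ge128c_2$ with
$$7\,u(s)\,(8c_2/s)^a\le\tfrac12 .$$
For large $m$ choose $\lambda=2^jq$ with $4W/s\le\lambda<8W/s$. Then $\lambda\le m/16$.

Let $T$ be a binary tree with $u(s)$ leaves in which all binary trees with at most $s$ leaves embed. Form a plan nested as $T$. Each inner node is a plain cell with three holes, and each leaf is a slot of capacity $\lambda$. Every node is surrounded by its own copy of $A(\lambda)$. We claim that $G'$ fits this plan.

Process $\tau$ from the leaves upwards. Mark a node if the leaves below it that are not below an already marked node have total weight at least $\lambda$. At most $W/\lambda$ nodes are marked, and none is a leaf. Call the marked nodes and their lowest common ancestors *pivots*. There are at most $2W/\lambda\le s/2$ pivots.

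The pivots, together with the maximal subtrees containing no pivot, form a binary tree $t$ with at most $s$ leaves. Each of these subtrees has weight less than $\lambda$, since its root is unmarked. For the same reason, so does the segment leading down to each pivot from the root of $\tau$ or from a child of the preceding pivot.

Embed $t$ in $T$, with leaves going to leaves. Put the pivots in the corresponding plain cells and the subtrees in the corresponding slots. By Lemma 11, the segment above each pivot fits the copy of $A(\lambda)$ around its image. The remaining cells on the paths of the embedding receive thin annuli. Unused branches of the plan are placed in discs disjoint from $G'$. This proves the claim.

The plan has $O(u(s)\lambda/q)$ plain cells. They contribute at most $C\,m^{1+\gamma}$ vertices, with $C$ independent of $m$. By (1), the capacities of its slots satisfy
$$\sum c^a\le u(s)\lambda^a+2u(s)\cdot3\lambda^a\le\tfrac12m^a .$$
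Suppose inductively that a slot of capacity $c$ needs at most $Kc^a$ vertices. Then the graph of the plan has at most $\frac12Km^a+Cm^{1+\gamma}\le Km^a$ vertices, provided that $K\ge2C$. Small values of $m$ are covered by Lemma 9 on enlarging $K$. ∎

**Proof of Theorem 5(1):** A member of $\mathcal G_\Sigma$ with at most $n$ vertices is a minor of a graph $G$ of maximum degree three, drawn in $\Sigma$, with $O(n)$ vertices.

We first cut $\Sigma$ into spheres with holes, using $O(1)$ disjoint simple closed curves that cross $G$ a total of $O(\sqrt n)$ times. Suppose that some such curves have been chosen. Cut along them and shrink each hole to a vertex. These vertices have total degree $O(\sqrt n)$.

If some component is not a sphere, extend a subdivision of its graph to a triangulation with $O(n)$ vertices. Take the cycle given by Proposition 4(2) and perturb it off the vertices. The resulting non-contractible curve crosses the graph $O(\sqrt n)$ times. Cutting along it replaces the component by at most two components of smaller Euler genus. So the process ends after $O(1)$ steps.

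Cut out empty discs where necessary, so that every remaining piece has at least two holes. Up to homeomorphism of $\Sigma$, there are finitely many possibilities for the resulting system of curves. Fix a representative of each, with $O(\sqrt n)$ marked points on each curve, and move $G$ accordingly.

In each piece we now have an $(S,P)$-graph of size $M=O(n)$ with $|P|=O(\sqrt n)$. Take $m$ to be a sufficiently large constant multiple of $n$, and apply Lemma 10. The total weight is at most $4c_1M+|P|m^{1-\gamma}<m/32$ for large $n$. Choose $\lambda=2^jq$ with $m/32<\lambda\le m/16$.

The inner holes and their lowest common ancestors in $\tau$ form a binary tree. Consider the plan nested as this tree, with a plain cell at each inner node and a copy of $A(\lambda)$ around every node. The graph fits this plan by Lemma 11. There are $O(1)$ possible plans, and only one if $S$ has two holes. By (1) and Proposition 12, the graph of each plan has $O(n^a)$ vertices.

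Gluing, over all choices of curve system and plans, gives $O(1)$ graphs drawn in $\Sigma$ that form an $n$-cover.

For the sphere we need no non-contractible curve. For the projective plane and the torus we need one, and it is unique up to homeomorphism. In all three cases the only piece is an annulus, so there is only one choice and one graph. ∎

### 3.2 A matching lower bound

We now extract a universal binary tree from any cover.

For an inner node $v$ of a binary tree $t$, choose a child with the fewer leaves below it, breaking ties arbitrarily. Call this child *light* and the other *heavy*. Let $\ell(v)$ be the number of leaves below the light child. Obtain $\hat t$ by replacing both edges from $v$ to its children by paths of length $\ell(v)$, for every $v$.

Suppose that $t$ has $k$ leaves. Each leaf lies below at most $\log_2k$ light children, so $\hat t$ has at most $1+2k\log_2k$ nodes.

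A *contraction* of a connected graph $X$ onto a tree $R$ is a surjection $\pi:V(X)\to V(R)$ with connected fibres that sends adjacent vertices to equal or adjacent nodes. It does not increase distances, and the preimage of every subtree is connected.

**Lemma 13** *Let $X$ be a connected graph with $N$ vertices and let $o$ be one of them. There is a binary tree $T$ with $O(N)$ leaves such that $t$ embeds in $T$ whenever $X$ has a contraction onto $\hat t$ sending $o$ to the root.*

**Proof:** We use the layering tree $L$ of $X$, as in [5]. Its nodes at depth $r$ are the components $K$ of the subgraph induced by the vertices at distance at least $r$ from $o$. The parent relation is given by inclusion. For such a node $y$, let $B(y)$ be the set of vertices of $K$ at distance exactly $r$.

The sets $B(y)$ are non-empty and partition $V(X)$. Every edge of $X$ lies within one of them or joins the sets of a parent and a child. Writing $y_h$ for the ancestor $h$ levels above $y$, put
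$$\rho(y)=\min_{h\ge0}\big(h+|B(y_h)|\big).$$

*Selected nodes.* For each power of two $w\le N$ we choose a set $Z_w$ of nodes of $L$. Let $Z_1$ contain all nodes. For $w\ge2$, choose a residue modulo $w/2$ such that at most $2N/w$ vertices of $X$ have distance from $o$ in that residue class. Let $Z_w$ consist of the nodes $y$ at those depths with $|B(y)|\ge w/2$. Then $|Z_w|\le4N/w^2$.

If $\rho(y)\ge w$, then $y$ has an ancestor in $Z_w$ fewer than $w/2$ levels above it. This is trivial for $w=1$. For $w\ge2$, the node $y$ has depth at least $w-1$, and $|B(y_h)|>w/2$ for all $h<w/2$.

*The tree $T$.* Define *combs* $J(k)$, for powers of two $k$, as paths with trees hanging from them. The comb $J(1)$ has no hanging trees. The comb $J(2k)$ consists of $J(k)$, a node carrying a universal tree with $u(2k)$ leaves, and another $J(k)$. As in Lemma 11, any sequence of binary trees with fewer than $k$ leaves in total embeds, in order, in distinct hanging trees of $J(k)$. By Theorem 2, $J(k)$ has $O(k^{1.9})$ leaves.

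Replace each node $y$ of $L$ by the following structure. First come combs in series, one copy of $J(8w)$ for each $w$ with $y\in Z_w$. They are followed by an arbitrary binary branching to the children of $y$ and to one spare leaf. After suppressing nodes with one child, we obtain a binary tree $T$. Its number of leaves is at most
$$N+\sum_w\frac{4N}{w^2}\,O(w^{1.9})=O(N).$$

*The contraction.* Let $\pi$ be a contraction onto $\hat t$ sending $o$ to the root, and put $\beta(y)=\pi(B(y))$. We first show that $\beta(y)$ is a subtree.

Let $p,p'\in B(y)$, and let $z$ be an inner node of the path from $\pi(p)$ to $\pi(p')$. The fibre of $z$ separates $p$ from $p'$. So it meets the component $K$ of $y$. It also meets the complement of $K$, since $p$ and $p'$ are joined by shortest paths through $o$. Being connected, the fibre contains a vertex of $K$ with a neighbour outside $K$. That vertex lies in $B(y)$, as required.

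Every vertex of $B(y)$ is within distance $h$ of $B(y_h)$, and $\beta(y_h)$ is a subtree with at most $|B(y_h)|$ nodes. Hence
$$\operatorname{diam}\beta(y)<2\rho(y). \tag{2}$$

For each leaf $i$ of $t$ choose $f_i\in\pi^{-1}(i)$, and let $x_i$ be the node of $L$ with $f_i\in B(x_i)$. For a node $v$ of $t$, let $\mathrm{top}(v)$ be the lowest common ancestor of the $x_i$ with $i$ below $v$. We claim that
$$v\in\beta(\mathrm{top}(v)). \tag{3}$$

This is clear for a leaf. For an inner node, choose leaves $i,j$ below different children of $v$ such that $y=\mathrm{top}(v)$ is the lowest common ancestor of $x_i$ and $x_j$. Every path of $X$ joining two of $o,f_i,f_j$ meets $B(y)$. Since preimages of paths are connected, $\beta(y)$ meets all three paths of $\hat t$ joining two of the root, $i$ and $j$. A subtree that meets these three paths contains their common node $v$. This proves (3).

*The embedding.* We descend $L$ and $t$ together from their roots. At a node $y$ of $L$ we hold a current node $v$ of $t$, with $\mathrm{top}(v)$ a descendant of $y$.

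In each comb $J(8w)$ of $y$ we *absorb* nodes greedily. To absorb the current inner node, assign its light subtree to the comb and make its heavy child current. We continue as long as the total number of leaves assigned to this comb stays below $8w$. After the combs of $y$, we act as follows.

- If $v$ is a leaf, send it to the spare leaf.
- Otherwise, if $\mathrm{top}(v)\ne y$, move to the child of $y$ that is an ancestor of $\mathrm{top}(v)$.
- Otherwise, suppose that neither child of $v$ has top equal to $y$. Their tops then lie below different children of $y$. Send $v$ to the node at which those two branches separate, and continue in both.

This produces an embedding, unless at some point $\mathrm{top}(v)=\mathrm{top}(v')=y$ for a child $v'$ of the current node $v$. Suppose that this happens.

Let $w$ be the largest power of two such that some ancestor $y'$ of $y$, at most $w$ levels above it, has $\rho(y')\ge w$. It exists because $1\le\rho\le N$. There is an ancestor $z\in Z_w$ of $y$ at most $2w$ levels above it. By the maximality of $w$, all nodes from $z$ down to $y$ have $\rho<2w$.

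Let $v_0$ be the ancestor of $v$ that was current on entering the comb $J(8w)$ of $z$. Then $\mathrm{top}(v_0)$ lies on the path from $z$ to $y$. Every vertex of $B(y)$ is therefore within distance $2w$ of $B(\mathrm{top}(v_0))$. By (2) and (3), the distance from $v_0$ to $v'$ in $\hat t$ is less than $6w$.

That distance is the sum of $\ell$ over the nodes of $t$ from $v_0$ to $v$ inclusive. So the comb absorbed all these nodes, as far as their path follows heavy children. Hence it either absorbed $v$ or was assigned a light subtree containing $v$. In both cases $v$ cannot be current afterwards, a contradiction. ∎

**Proof of Theorem 5(2):** For a tree $R$, let $Q(R)$ be obtained by replacing each edge $xy$ with a new triangle whose three vertices are adjacent to both $x$ and $y$. Every block of $Q(R)$ is $K_5$ minus an edge, so $Q(R)$ is planar. In any plane drawing the triangle separates $x$ from $y$. Otherwise, a new vertex on its other side would give a plane drawing of $K_{3,3}$.

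Fix a triangulation $K$ of $\Sigma$ that is a simple graph. By Euler's formula, all faces of every drawing of $K$ in $\Sigma$ are discs. Given a binary tree $t$ with at most $k$ leaves, let $R$ consist of two copies of $\hat t$ with their roots joined by an edge. The disjoint union $G_t$ of $K$ and $Q(R)$ belongs to $\mathcal G_\Sigma$ and has $O(k\log k)$ vertices.

Let $U$ be a graph drawn in $\Sigma$. Let $X$ be the graph on the faces of $U$ in which faces sharing an edge are adjacent. It is connected and has $O(|U|)$ vertices. Fix any vertex $o$ of $X$.

Suppose that $G_t$ is a minor of $U$, and take a model whose branch sets are trees. The model of $Q(R)$ lies in a face of the model of $K$, and hence in a disc. Its triangles give disjoint cycles of $U$, one for each edge of $R$. Each cycle separates the branch sets on the two sides of its edge.

The regions into which these cycles cut $\Sigma$ therefore correspond to the nodes of $R$, with the same adjacencies. The faces within a region are connected in $X$, so $X$ has a contraction onto $R$. Collapse the copy of $\hat t$ containing the image of $o$ into the root of the other copy. By Lemma 13, $t$ embeds in a tree with $O(|U|)$ leaves that depends only on the drawing of $U$ and on $o$.

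Joining these trees over all graphs $U$ of a cover gives
$$u(k)=O\big(\mathrm{cov}(\mathcal G_\Sigma,Ck\log k)\big)$$
for a constant $C$. Since $u(k)\ge k^{\alpha-o(1)}$, the result follows. ∎

### 3.3 One graph is not enough on the other surfaces

**Proof of Theorem 5(3):** The upper bound is Theorem 1. For the lower bound we choose a system $\Gamma$ of disjoint two-sided curves, and a further two-sided curve $\delta$, such that every image of $\delta$ under a homeomorphism of $\Sigma$ meets $\Gamma$.

If $\Sigma$ is orientable of genus $g\ge2$, let $\Gamma$ cut it into spheres with three holes using only non-separating curves. Such a system is obtained from any bridgeless connected cubic multigraph with $2g-2$ vertices. A simple closed curve disjoint from $\Gamma$ is either contractible or parallel to a curve of $\Gamma$. So we may take $\delta$ to be separating and non-contractible.

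If $\Sigma$ is a sphere with $g\ge2$ crosscaps, let $\Gamma$ consist of the boundaries of the $g$ Möbius bands. Every two-sided simple closed curve disjoint from $\Gamma$ separates $\Sigma$. So we may take $\delta$ to be two-sided and non-separating.

For each $r$ there is a triangulation $G_1$ of $\Sigma$ with $O(r)$ vertices that contains $r$ parallel copies of every curve of $\Gamma$, all as disjoint cycles. There is a similar triangulation $G_2$ for $\delta$. After barycentric subdivision, every 3-cycle of $G_i$ bounds a face. Euler's formula then forces every drawing of $G_i$ in $\Sigma$ to have these same faces. So its drawing is unique up to homeomorphism.

Let $U$ be drawn in $\Sigma$ and have both graphs as minors. Take models whose branch sets are trees. Each model determines a drawing of $G_i$, and disjoint cycles of that drawing lift to isotopic disjoint cycles of $U$.

Thus $U$ contains disjoint bundles of $r$ parallel cycles around the curves of a homeomorphic image of $\Gamma$. It also contains $r$ disjoint cycles, each a homeomorphic image of $\delta$. None of the latter can avoid one cycle from every bundle. So each of them meets all $r$ cycles of some bundle, and has at least $r$ vertices. Hence $|U|\ge r^2$, and we may take $r=\Omega(n)$. ∎

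### 3.4 No polynomial works for all classes

The counting in the following proof resembles Pajor's proof of the Sauer–Shelah lemma [12].

**Proof of Theorem 6:** Let $\mathcal G$ be the class of graphs in which every block has at most $p$ edges. It is minor closed and has bounded treewidth. Choose $p$ so large that there are non-isomorphic 2-connected graphs $A_1,\dots,A_r$ with exactly $p$ edges, where $r\ge2^c$.

For each word $\sigma$ over $\{1,\dots,r\}$ define a rooted graph $G_\sigma\in\mathcal G$. The empty word $\varepsilon$ gives a single vertex. The graph $G_{i\sigma}$ is $A_i$, rooted at one vertex, with copies of $G_\sigma$ attached by their roots at two other vertices. If $\sigma$ has length $d$, then $|G_\sigma|\le p2^d$.

Let $Y\in\mathcal G$, and root each of its components. The *top* of a block is its vertex nearest to the root. For a vertex $x$, let $Y_x$ consist of $x$ and everything hanging below it. Define sets of words, from the bottom upwards, as follows.

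- ◇ For a vertex $x$, the set $S(x)$ consists of $\varepsilon$ and the words of $S(B)$ for all blocks $B$ with top $x$.
- ◇ For a block $B$, the set $S(B)$ contains the words of $S(y)$ for all its non-top vertices $y$. If $B\cong A_i$, it also contains $i\sigma$ whenever $\sigma\in S(y)$ for two different such vertices.

Each added word $i\sigma$ is paid for by a repeated word $\sigma$, so $|S(B)|\le\sum_y|S(y)|$. By induction, $|S(x)|\le|Y_x|$.

Consider a model of $G_{i\sigma}$ in $Y$. Since $A_i$ is 2-connected, its model restricts to a model in one block $B$ of $Y$. As $B$ has at most $p$ edges, we have $B\cong A_i$, and each branch set of $A_i$ meets $B$ in exactly one vertex. Each copy of $G_\sigma$ is then modelled in the component of $Y-E(B)$ containing the corresponding vertex of $B$.

It follows by induction on the length of $\sigma$ that $\sigma\in S(x)$ whenever $G_\sigma$ has a model in $Y_x$ with $x$ in the branch set of the root. Indeed, that branch set contains the top of $B$, so the two copies hang from two non-top vertices.

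In an arbitrary model of $G_{1\sigma}$, at least one of the two copies hangs from a non-top vertex. So $\sigma$ belongs to the set of the root of some component of $Y$. Hence $Y$ contains at most $|Y|$ of the graphs $G_{1\sigma}$ as minors.

There are $r^d$ such graphs with $\sigma$ of length $d$. Therefore $\mathrm{cov}(\mathcal G,p2^{d+1})\ge r^d\ge2^{cd}$ for every $d$. ∎

## 4 Conclusions

Given a bound on the size of the obstructions, equivalence queries can be replaced by membership queries on covers, and the size of the smallest cover is the cost of doing so. For each fixed surface this cost has the same exponent as universal binary trees. Any improvement of either bound on $\alpha$ therefore transfers to planar graphs and to all surfaces. The two halves of the proof also show that the lower limit defining $\alpha$ is a true limit.

The number of graphs in the cover matters. On the Klein bottle and the double torus, a bounded number of queries is polynomially cheaper than any single query. The reason is that one graph cannot contain long tubes around intersecting curves without containing quadratically many vertices.

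Three questions remain. The first is the value of $\alpha$. The second is the best dependence on the genus, which we have treated as a constant. The third is the exponent of other natural classes, such as the linklessly or knotlessly embeddable graphs mentioned in [17]. Theorem 6 shows that the answer must depend on the class.
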